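# Beyond Second-Order Information: Optimal LLM Aggregation Takes Order $N^{3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Accuracies and pairwise correlations help to aggregate large language models (LLMs) whose errors are independent. We determine how much more must be known when each model's accuracy varies from question to question. Information of order $k$ means the joint answer statistics of every $k$ of the $N$ models. For a fixed number of options, the critical order is $N^{3/4}$, up to one logarithmic factor. Below it, there are panels of models on which Bayesian aggregation is almost always right, while an order-$k$ aggregator does essentially no better than guessing. Above it, the minimax regret is $\exp(-\tilde\Theta(k^4/N^3))$ for $k\le N/\log^2N$. With three or more options, the same order suffices without ground truth, apart from an unavoidable loss on questions that only one model knows. We also determine the order needed to match the best weighted vote. It is $\Theta(N^{1/4})$ with ground truth. Without ground truth it is $\Theta(N^{1/2})$ for three or more options, and no sublinear order suffices for two.

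## 1 Introduction

Systems that query several LLMs usually combine the answers by majority voting (MV). Ai, Pan, Simchi-Levi, Tambe and Xu (2025) organize the alternatives by the information they use. MV uses only the answers. Their Optimal Weight (OW) rule adds first-order information, the accuracies. Their Inverse Surprising Popularity (ISP) rule adds second-order information, the pairwise answer distributions. They close by asking whether still higher orders would help.

Under conditional independence, known accuracies leave nothing to gain, because OW is already Bayesian optimal. But an LLM can be strong on some questions and weak on others, and this correlates the errors of a panel. The best rule may then need to recognize which coalitions of models tend to be right together. This leads to our question:

> *How high must the order of information be before the answers can be aggregated optimally?*

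**Overview of Results.** We let the accuracies depend on the question in an arbitrary way. On each question, the agents answer independently, spread their errors evenly, and are no worse than random. This covers both models of Ai et al.

Our main result is that order-$k$ information is worth about $k^2/N$ infallible voters. More precisely, the minimax regret at order $k$ behaves like the error of MV when about $k^2/N$ agents know the answer and the rest guess. With a fixed number of options, MV needs about $\sqrt N$ such agents. The hierarchy therefore has a transition near $k=N^{3/4}$, where the regret falls from its largest possible value to zero. Weaker benchmarks have their own critical orders.

| Benchmark | With ground truth | Without, $K\ge3$ | Without, $K=2$ |
|---|---|---|---|
| Best single agent | $1$ | $\Theta(N^{1/2})$ | $\Omega(N)$ |
| Best weighted vote | $\Theta(N^{1/4})$ | $\Theta(N^{1/2})$ | $\Omega(N)$ |
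| Bayesian optimal rule | $\tilde\Theta(N^{3/4})$ | $\tilde\Theta(N^{3/4})$ | $\Omega(N)$ |

*Table 1. The order needed to come within a small constant of each benchmark, for a fixed number $K$ of options. The last two columns concern panels in which few questions are known to exactly one agent.*

**Additional Discussions on Related Works.** Under conditional independence, log-odds weights are optimal (Nitzan & Paroush, 1982), and second- or third-order statistics estimate them without labels (Zhang et al., 2016; Bonald & Combes, 2017). Whitehill et al. (2009) and Jaffe et al. (2016) study structured forms of dependence. De Oliveira et al. (2021) study robust decisions when only the marginals of the sources are known.

Closest to our question, Balasubramanian et al. (2026) show that the predictor which assumes independence can keep a constant excess risk under Ising and factor models. Our lower bounds cover every aggregator, and orders that grow polynomially in $N$. Liu (2026) determines which moments a fixed number of repeated calls to one model identifies, for the purpose of evaluating unweighted MV. We are not aware of an earlier determination of the order needed for optimal aggregation.

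Our tools come from approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996) and from the duality between polynomial approximation and bounded indistinguishability (Bogdanov et al., 2016). Lemma B.1 is due to de Wolf (2008), up to constants, and we include a direct proof. The lower bound uses the soft-covering argument of Wyner (1975). Hiding symbols in distributions on sparse sets also appears in Sherstov (2022).

## 2 Model

There are $N\ge2$ agents and a set $S$ of $K\ge2$ labels. A random question has ground truth $S^*$ and receives answers $A_1,\dots,A_N$. As in Ai et al., the options are randomly shuffled, so that no label is special.

**Assumption 2.1.** Each question has an unobserved accuracy vector $x\in[1/K,1]^N$, whose distribution is arbitrary. The label $S^*$ is uniform and independent of $x$. Given $(x,S^*)$, the answers are independent. Agent $i$ reports $S^*$ with probability $x_i$, and each other label with probability $(1-x_i)/(K-1)$.

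A constant $x$ gives conditional independence. Taking $x_i=e^{\alpha\beta_i}/(K-1+e^{\alpha\beta_i})$ with a random $\alpha>0$ gives the difficulty model of Ai et al.

We use the familiar know-or-guess description. Given $x$, call agent $i$ *informed* independently with probability $(Kx_i-1)/(K-1)$. Informed agents report $S^*$, and the others guess uniformly and independently. This reproduces Assumption 2.1. Conversely, every distribution of the informed set $I\subseteq[N]$ arises from some random $x\in\{1/K,1\}^N$. We therefore call a distribution $\mu$ on subsets of $[N]$ a *panel*.

A *rule* is a map $f:S^N\to\Delta(S)$. Write $\mathrm{err}(f\mid I)$ for its error probability when the informed set is $I$, and put
$$\mathrm{err}_\mu(f)=\mathbb E_{I\sim\mu}\,\mathrm{err}(f\mid I),\qquad \mathrm{err}^*_\mu=\min_f\mathrm{err}_\mu(f),\qquad \ell(\mu)=\mathbb P_\mu(|I|=1).$$

**Definition 2.2.** Let $1\le k\le N$. The *labeled order-$k$ information* of a panel consists of the laws of $(S^*,(A_i)_{i\in T})$ for all $|T|\le k$. The *unlabeled* information omits $S^*$. An *order-$k$ aggregator* maps this information to a rule.

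The rule sees all $N$ answers and may be arbitrarily complicated. Only its knowledge of the panel is restricted. OW is a labeled order-1 aggregator, while ISP and the learned variant OW-L are unlabeled order-2 aggregators. Pseudo-labeling methods such as OW-I and EM use all answers jointly, so they are not of low order.

Our central quantity is the minimax regret
$$R_k=\inf\ \sup_\mu\ \big[\mathrm{err}_\mu(f)-\mathrm{err}^*_\mu\big].$$
The infimum is over labeled order-$k$ aggregators, and $f$ is the rule returned for $\mu$. Guessing shows that $R_k\le1-1/K$.

Let $\mathcal P_k$ be the span of the monomials $I\mapsto\mathbf 1\{T\subseteq I\}$ with $|T|\le k$. These are the polynomials of degree at most $k$ in the indicator vector of $I$. Let $\mathcal U_k\subseteq\mathcal P_k$ be the span of the monomials with $|T|\ne1$ when $K\ge3$, and of those with $|T|$ even when $K=2$.

**Proposition 2.3.** *Two panels have the same labeled order-$k$ information if and only if they give the same expectation to every function in $\mathcal P_k$. The same holds for unlabeled information and $\mathcal U_k$.*

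## 3 Leveraging $k$-th-order Information

### 3.1 Guarded Bayesian Aggregation

When many agents are informed, MV wins by a wide margin. Detailed knowledge of the panel matters only when few are informed, and order-$k$ information nearly determines the distribution of informed sets of size up to about $k^2/N$. Our algorithm treats these two cases separately.

> **Algorithm 1: Guarded Bayes (GB)**
>
> 1. **Input:** order-$k$ information, labeled or unlabeled. Set $m=\lfloor k^2/(220^2N)\rfloor$.
> 2. Among the panels with this information, choose $\hat\mu$ minimizing $\ell(\hat\mu)$.
> 3. Observe the answers $a_1,\dots,a_N$.
> 4. If one label has at least $m/2$ more votes than every other label, **output** it.
> 5. Otherwise, **output** a label of maximum posterior probability under $\hat\mu$.

**Theorem 3.1.** *Suppose that $m\ge1$, and let*
$$\gamma=K\exp\Big(-\frac{m^2}{16N/K+2m}\Big).$$
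*On every panel $\mu$, GB with labeled information has error at most $\mathrm{err}^*_\mu+10\gamma$. If $K\ge3$, GB with unlabeled information has error at most $\mathrm{err}^*_\mu+18\gamma+4\ell(\mu)$.*

Let $\mathrm{mv}(s)$ be the error of MV, with uniform tie-breaking, when exactly $s$ agents are informed. If $I$ is a uniformly random $s$-set, then MV is Bayesian optimal (Lemma B.4).

**Example 1.** A term of order $\ell(\mu)$ is necessary. Suppose that agent $j$ alone is informed with probability $\ell$, and otherwise nobody is. The answers are then uniform on $S^N$, so no unlabeled information reveals $j$. Averaged over $j$, every rule has regret at least $\ell\cdot\mathrm{mv}(1)$. For fixed $K$, this tends to $\ell(1-1/K)$.

**Example 2.** The condition $x_i\ge1/K$ cannot simply be dropped. Take $K=2$ and $N$ odd. Let the set of wrong agents be uniform among the even sets in one model, and among the odd sets in another. The two models have the same labeled information of order $N-1$. In each, the parity of the answers determines $S^*$, but the two correct rules always disagree.

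### 3.2 A Matching Lower Bound

**Theorem 3.2.** *Let $g=\lceil\log_KN\rceil$, and let $b$ be a multiple of $8$ with*
$$4000\,gk^2/N\le b\le N/(2g).$$
*There is a family of panels with identical labeled order-$k$ information such that:*

1. *each panel has $\mathrm{err}^*_\mu\le2K\,2^{-b/16}$ and $\ell(\mu)\le2^{-b/4}$;*
2. *every rule has error at least $\mathrm{mv}(bg)-2\cdot2^{-b/32}$ on one of the panels.*

*In particular, $R_k\ge\mathrm{mv}(bg)-3K\,2^{-b/32}$.*

Making the panels indistinguishable does not suffice, since one rule could be good for all of them. Each panel must also be easy while their mixture is hard.

We give each panel a list of possible informed sets, all of size $bg$. The list is short enough that a listed set is rarely unanimous by chance. Anyone who knows the list can therefore find the truth. The union of the lists is so long that the resulting answers look as if the informed set were uniformly random. Finally, the lists differ only in the syndrome of an error-correcting code, which order-$k$ statistics cannot read.

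### 3.3 The Critical Order

Together, the two theorems give our main result.

**Theorem 3.3.** *Let $N\to\infty$.*

*(a) Let $2\le K\le\sqrt N$ and $k_*=(N^3\ln K/K)^{1/4}$. Then*
$$R_k=o(1)\ \text{ if } k\gg k_*,\qquad R_k=1-\frac1K-o(1)\ \text{ if } k\ll\frac{k_*}{\log_KN}.$$

*(b) Fix $K$. There are constants $c,C>0$ such that, for $N^{3/4}\ll k\le N/\log^2N$ and all large $N$,*
$$\exp\Big(-C\,\frac{k^4\log^4N}{N^3}\Big)\le R_k\le\exp\Big(-c\,\frac{k^4}{N^3}\Big).$$

When $K=N^\kappa$ for a fixed $\kappa\in(0,1/2]$, part (a) determines the critical order up to a constant factor. The lower bounds apply to unlabeled aggregators too, and $\ell(\mu)$ is negligible in the panels used. So for $K\ge3$ and vanishing $\ell(\mu)$, the same bounds on the critical order hold with and without ground truth.

## 4 Competing with Optimal Weights

One may be content to match the best rule of the same form as OW. For $w\in[0,\infty)^N$, let $f_w$ output a label $y$ maximizing $\sum_iw_i\mathbf 1\{a_i=y\}$, with uniform tie-breaking. Put $\mathrm{err}^{\rm lin}_\mu=\min_w\mathrm{err}_\mu(f_w)$.

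In this section, $K$ and $\varepsilon\in(0,1/4)$ are fixed and $N$ is sufficiently large. The constants $c,C>0$ depend only on $K$ and $\varepsilon$.

### 4.1 With Ground Truth

**Theorem 4.1.** *(a) If $k\ge CN^{1/4}$, some labeled order-$k$ aggregator has error at most $\mathrm{err}^{\rm lin}_\mu+\varepsilon$ on every panel.*

*(b) If $k\le cN^{1/4}$, there are panels with identical labeled order-$k$ information and $\mathrm{err}^{\rm lin}_\mu\le\varepsilon$, such that every rule has accuracy at most $1/K+\varepsilon$ on one of them. Each panel is conditionally independent outside an $\varepsilon$ fraction of the questions.*

Thus the sufficiency of first-order information is fragile. Allowing any fixed fraction of exceptional questions raises the required order from $1$ to $\Theta(N^{1/4})$.

### 4.2 Without Ground Truth

**Theorem 4.2.** *(a) If $K\ge3$ and $k\ge C\sqrt N$, some unlabeled order-$k$ aggregator has error at most $\mathrm{err}^{\rm lin}_\mu+\varepsilon+4\ell(\mu)$ on every panel.*

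*(b) Suppose that $K\ge3$ and $k\le c\sqrt N$, or that $K=2$ and $k\le cN$. There are panels with identical unlabeled order-$k$ information such that every rule has accuracy at most $1/K+\varepsilon$ on one of them. Each panel has $\ell(\mu)\le\varepsilon$ and contains an agent of accuracy at least $1-\varepsilon$.*

Part (b) also shows that the restriction to $K\ge3$ in Theorem 3.1 is necessary.

## 5 Conclusion and Discussion

With question-dependent accuracies, the useful part of the information hierarchy extends far beyond the second order, yet it ends well before order $N$. Order $N^{1/4}$ matches the best weighted vote, and order $N^{3/4}$ matches every rule.

These are worst-case, asymptotic statements about exact information. The constants are large, and GB solves a linear program with $2^N$ variables. The results do not conflict with the good performance of second-order methods on small panels. They show that a general guarantee for such methods needs further assumptions on how accuracy varies across questions.

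Several questions remain open. Is the critical order exactly $N^{3/4}/\log N$ for fixed $K$? How does it change when wrong answers concentrate on shared distractors? Which natural restrictions on the accuracy vectors bring it down to a constant?

## A Omitted Details in Section 2

### A.1 Proof of Proposition 2.3

Let $\psi_y(a)=K\mathbf 1\{a=y\}-1$. Given $I$ and $S^*=y$, agent $i$ reports $a$ with probability $(1+\mathbf 1\{i\in I\}\psi_y(a))/K$. Hence
$$\mathbb P(A_T=a\mid S^*=y)=K^{-|T|}\sum_{V\subseteq T}\mathbb P_\mu(V\subseteq I)\prod_{i\in V}\psi_y(a_i).$$
The products are nonzero, and those for distinct $V$ are orthogonal under the uniform measure on $S^T$. So this law determines, and is determined by, the numbers $\mathbb P_\mu(V\subseteq I)$ for $V\subseteq T$.

Without labels, each product is replaced by its average over $y$. These averages are still orthogonal. They vanish identically when $|V|=1$, and when $K=2$ and $|V|$ is odd. In all other cases, the value at a constant vector is $[(K-1)^{|V|}+(K-1)(-1)^{|V|}]/K\neq0$. ∎

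### A.2 Classical Tools

Besides standard concentration bounds, we use the following results. See Rivlin (1990) and DeVore & Lorentz (1993) for the first three, and Petrov (1995) for the last two.

- **The Markov brothers' inequality.** If $q$ has degree at most $k$ and $|q|\le1$ on $[0,1]$, then $|q^{(d)}|\le2^dk^{2d}/(2d-1)!!$ on $[0,1]$. So $|q'|\le2k^2$, and for $d\ge1$ the coefficient of $t^d$ in $q(t)$ has absolute value at most $4^dk^{2d}/(2d)!\le(ek/d)^{2d}$.
- **Bernstein's derivative inequality.** If $q$ has degree at most $k$ and $|q|\le1$ on $[-1,1]$, then $|q'(0)|\le k$.
- **Jackson's theorem.** An $L$-Lipschitz function on $[-1,1]$ is uniformly within $O(L/d)$ of a polynomial of degree $d$.
- **The Kolmogorov–Rogozin inequality.** Let $\mathcal Q(Y,t)=\sup_x\mathbb P(x\le Y\le x+t)$. There is an absolute constant $C_0$ such that, for independent $Y_i$ and $0<t_i\le t$,
$$\mathcal Q\Big(\sum_iY_i,t\Big)\le C_0\,t\Big(\sum_it_i^2\big(1-\mathcal Q(Y_i,t_i)\big)\Big)^{-1/2}.$$
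- **Cramér's moderate deviation theorem.** Let $Z$ be a sum of $n$ independent copies of a fixed bounded centered variable of variance $\sigma^2>0$. If $\sqrt n\ll s\ll n$, then $\ln\mathbb P(Z>s)=-(1+o(1))s^2/(2n\sigma^2)$.

## B Omitted Details in Section 3

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *Let $1\le m\le N$ be an integer, and let $F:2^{[N]}\to[-1,1]$ vanish on sets of size greater than $m$. There is a polynomial $p$ of degree at most $220\sqrt{Nm}$ that equals $F$ on sets of size at most $m$ and satisfies $\|p-F\|_\infty\le2^{-m}$.*

*Proof.* Put $r=\lfloor\sqrt{N/m}\rfloor$ and $M=220m$. For $j\in[0,N]$, write $j/N=\sin^2\theta$ with $\theta\in[0,\pi/2]$, and define
$$\Phi(j)=\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^2,\qquad\Phi(0)=1.$$
This is an even polynomial of degree $2(r-1)$ in $\cos\theta$, so it is a polynomial of degree $r-1$ in $j$.

For $j>0$ we have $\Phi(j)\le N/(r^2j)\le4m/j$. For $j\le m$ we have $\sin\theta\le1/r$, hence $r\theta\le\pi/2$ and $\Phi(j)\ge4/\pi^2$. Therefore $\Phi(j)/\Phi(t)\le10m/j$ whenever $t\le m$. Define
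$$q_t(j)=\Big(\frac{\Phi(j)}{\Phi(t)}\Big)^M\prod_{l=t+1}^M\frac{l-j}{l-t},\qquad p(I)=\sum_{|T|\le m}F(T)\,\mathbf 1\{T\subseteq I\}\,q_{|T|}(|I|).$$
The degree of $p$ is at most $Mr\le220\sqrt{Nm}$.

For integers $t\le j\le M$ we have $q_t(j)=\mathbf 1\{j=t\}$. So $p(I)=F(I)$ when $|I|\le M$. When $|I|=j>M$, the product over $l$ has absolute value $\binom{j-t-1}{M-t}\le\binom{j-t}{M-t}$. Thus
$$|p(I)|\le\Big(\frac{10m}j\Big)^M\sum_{t\le m}\binom jt\binom{j-t}{M-t}\le\Big(\frac{10m}j\Big)^M2^M\binom jM\le\Big(\frac{20em}M\Big)^M\le4^{-M}.\qquad∎$$

Call a rule $f'$ an *$\varepsilon$-guard* of $f$ at order $k$ if

1. $\mathrm{err}(f'\mid I)\le\mathrm{err}(f\mid I)+\varepsilon$ for every $I$, and
2. the function $\mathrm{err}(f'\mid\cdot)$ is uniformly within $2\varepsilon$ of a member of $\mathcal P_k$.

**Lemma B.2.** *Suppose that each rule $f$ in a finite class $\mathcal F$ has an $\varepsilon$-guard $f'$ at order $k$. Choose $\hat\mu$ as in Step 2 of Algorithm 1, and let $\hat f$ minimize $\mathrm{err}_{\hat\mu}$ over $\mathcal F$.*

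*(a) With labeled information, $\mathrm{err}_\mu(\hat f')\le\min_{f\in\mathcal F}\mathrm{err}_\mu(f)+10\varepsilon$.*

*(b) Suppose that $K\ge3$, and that some integer $m\ge1$ satisfies $2^{-m}\le\varepsilon$ and $220\sqrt{Nm}\le k$. With unlabeled information, the same bound holds with $18\varepsilon+4\ell(\mu)$ in place of $10\varepsilon$.*

*Proof.* We may assume $\varepsilon\le1/4$. Let $\Delta=\max_{f\in\mathcal F}|\mathrm{err}_\mu(f')-\mathrm{err}_{\hat\mu}(f')|$. For each $f\in\mathcal F$ we would like to compare $\hat f$ with $f'$ under $\hat\mu$. To allow this, we apply the lemma only to classes that contain their guards, and we make this part of the hypothesis: **$f'\in\mathcal F$ for all $f\in\mathcal F$.** Any class can be enlarged in this way, because a guard is an $\varepsilon$-guard of itself. Then
$$\mathrm{err}_\mu(\hat f')\le\mathrm{err}_{\hat\mu}(\hat f)+\Delta+\varepsilon\le\mathrm{err}_{\hat\mu}(f')+\Delta+\varepsilon\le\mathrm{err}_\mu(f)+2\Delta+2\varepsilon.$$
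With labels, Proposition 2.3 and property 2 give $\Delta\le4\varepsilon$. This proves (a).

For (b), let $p\in\mathcal P_k$ be within $2\varepsilon$ of $F=\mathrm{err}(f'\mid\cdot)$. Put $F_1(\{i\})=p(\{i\})-p(\emptyset)$, and $F_1=0$ on all other sets. Then $|F_1|\le2$. Lemma B.1, applied to $F_1/2$, gives $q\in\mathcal P_k$ that is within $2\varepsilon$ of $F_1$ and equals it on sets of size at most one.

The polynomial $p-q$ has the same value at $\emptyset$ and at every singleton. It therefore has no linear terms and lies in $\mathcal U_k$. Moreover,
$$|F(I)-(p-q)(I)|\le4\varepsilon+\mathbf 1\{|I|=1\}.$$
Since $\ell(\hat\mu)\le\ell(\mu)$, we obtain $\Delta\le8\varepsilon+2\ell(\mu)$. ∎

*Proof of Theorem 3.1.* For any rule $f$, let $f'$ apply Step 4 and otherwise follow $f$. For a wrong label $y$, the number of votes for $y$ minus the number for $S^*$ is $Z_y-|I|$, where
$$Z_y=\sum_{i\notin I}\big(\mathbf 1\{A_i=y\}-\mathbf 1\{A_i=S^*\}\big).$$
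Given $I$ and $S^*$, the summands are independent, centered and bounded by one, with total variance at most $2N/K$. By Bernstein's concentration inequality, all $Z_y$ are below $m/2$ with probability at least $1-\gamma$.

On this event, Step 4 never outputs a wrong label, and it outputs $S^*$ if $|I|\ge m$. So property 1 holds with $\varepsilon=\gamma$, and $\mathrm{err}(f'\mid I)\le\gamma$ for $|I|>m$. Apply Lemma B.1 to $\mathrm{err}(f'\mid I)\mathbf 1\{|I|\le m\}$. Since $2^{-m}\le Ke^{-m/2}\le\gamma$, property 2 holds as well.

Now apply Lemma B.2 to the class of all deterministic rules, which contains its guards. The rule $\hat f'$ is GB. ∎

### B.2 Proof of Theorem 3.2

The first lemma turns approximate agreement of moments into exact agreement.

**Lemma B.3.** *Let $\mathcal V$ be a linear space of functions on $2^{[N]}$ that contains the constants. Suppose that panels $\bar\lambda,\lambda_1,\dots,\lambda_J$ satisfy*
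$$|\mathbb E_{\lambda_j}p-\mathbb E_{\bar\lambda}p|\le\delta\|p\|_\infty\qquad\text{for all }j\text{ and all }p\in\mathcal V.$$
*Then there are panels $\nu_j$ and $\beta\in[0,1)$, with $\beta\le J\delta$, such that the $J$ panels $(1-\beta)\lambda_j+\beta\nu_j$ have identical expectations on $\mathcal V$.*

*Proof.* By the Hahn–Banach theorem, $\lambda_j-\bar\lambda$ agrees on $\mathcal V$ with a signed measure $\sigma_j^+-\sigma_j^-$, where $\sigma_j^\pm$ are nonnegative and have combined mass at most $\delta$. For every $j$, the nonnegative measure
$$\lambda_j+\sigma_j^-+\sum_{j'\ne j}\sigma_{j'}^+$$
agrees on $\mathcal V$ with $\bar\lambda+\sum_{j'}\sigma_{j'}^+$. In particular, these $J$ measures have the same total mass, which is at most $1+J\delta$. Normalize them. ∎

For a panel $\lambda$, let $D^y_\lambda$ be the density of the answers given $S^*=y$, relative to the uniform measure $U$ on $S^N$. For independent $I,I'\sim\lambda$,
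$$D^y_\lambda(a)=\mathbb E\,K^{|I|}\mathbf 1\{a_i=y\text{ for all }i\in I\},\qquad \mathbb E_U(D_\lambda^y)^2=\mathbb E\,K^{|I\cap I'|}.\tag{1}$$
Put $\chi(\lambda)=\mathbb E\,K^{|I\cap I'|}-1$.

**Lemma B.4.** *Under $\lambda$, every rule has accuracy at most $1/K+\sqrt{\chi(\lambda)/K}$. If $\lambda$ is uniform on $s$-sets, then $\mathrm{err}^*_\lambda=\mathrm{mv}(s)$, and*
$$\mathrm{mv}(s)\ge1-\frac1K-\frac s{s_*},\qquad\text{where } s_*=\sqrt{N\ln K/K}.$$

*Proof.* The optimal accuracy is $\frac1K\mathbb E_U\max_yD^y_\lambda$. Since $\max_yD_\lambda^y\le1+(\sum_y(D_\lambda^y-1)^2)^{1/2}$, Jensen's inequality and (1) give the first claim.

For uniform $s$-sets, $D_\lambda^y(a)$ is proportional to $\binom{n_y}s$, where $n_y$ is the number of votes for $y$. So MV is optimal. Also, for a fixed $s$-set $I$,
$$1+\chi(\lambda)=\sum_{T\subseteq I}(K-1)^{|T|}\,\mathbb P(T\subseteq I')\le\Big(1+\frac{Ks}N\Big)^s\le K^{(s/s_*)^2}.$$
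If $s\le s_*$, convexity of $t\mapsto K^t$ on $[0,1]$ gives $\chi(\lambda)\le K(s/s_*)^2$, and the bound follows. If $s>s_*$, the bound is trivial. ∎

*Proof of Theorem 3.2.* Put $s=bg$, $J=2^{b/8}$ and $n=\lfloor N/(2s)\rfloor$. Then $n\ge1$ and $n\ge N/(4s)$.

**Step 1: a coded family.** Choose disjoint groups $G(i,z,u)$ of $g$ agents each, indexed by a block $i\in[b]$, a bit $z\in\mathbb F_2$ and a position $u\in[n]$. For $z\in\mathbb F_2^b$ and $u\in[n]^b$, let
$$I(z,u)=\bigcup_{i\le b}G(i,z_i,u_i).$$
These are $(2n)^b$ distinct sets of size $s$. Let $\bar\lambda$ be uniform on them.

Choose $H\in\mathbb F_2^{(b/8)\times b}$ such that $\xi^\top H$ has more than $b/4$ nonzero entries for every $\xi\ne0$. Such a matrix exists: by Hoeffding's inequality and a union bound, a random matrix fails with probability at most $2^{b/8}e^{-b/8}<1$. In particular, $H$ has full row rank.

For $j\in\mathbb F_2^{b/8}$, let $\lambda_j$ be uniform on the $(2n)^b/J$ sets with $Hz=j$. The average of the $\lambda_j$ is $\bar\lambda$.

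**Step 2: low-order statistics do not see $j$.** Let $p\in\mathcal P_k$ with $\|p\|_\infty\le1$. Expanding $\mathbf 1\{Hz=j\}$ in characters gives
$$\mathbb E_{\lambda_j}p-\mathbb E_{\bar\lambda}p=\sum_{\xi\ne0}(-1)^{\xi\cdot j}\,\mathbb E_{z,u}\big[(-1)^{\xi^\top Hz}p(I(z,u))\big].\tag{2}$$

Fix $\xi\ne0$. Let $W$ be the support of $\xi^\top H$, and let $d=|W|>b/4$. Condition on the groups chosen in the blocks outside $W$, and call their union $I_0$. For $z\in\mathbb F_2^W$, define
$$\Delta_z=\mathbb E_u\sum_{V\subseteq W}(-1)^{d-|V|}\,p\Big(I_0\cup\bigcup_{i\in V}G(i,z_i,u_i)\Big).$$
A term with $V\ne W$ does not depend on $z_i$ for $i\in W\setminus V$. So it vanishes when multiplied by $(-1)^{\sum_{i\in W}z_i}$ and averaged over $z$. The conditional value of the expectation in (2) is therefore $\mathbb E_z[(-1)^{\sum_{i\in W}z_i}\Delta_z]$. It remains to bound $\Delta_z$.

For $\rho\in[0,1]^W$, add each group $G(i,z_i,u)$, with $i\in W$ and $u\in[n]$, to $I_0$ independently with probability $\rho_i$. Let $Q(\rho)$ be the expected value of $p$ on the resulting set. On such sets, $p$ is a multilinear polynomial of degree at most $k$ in the group indicators, because the groups are disjoint. Hence $Q$ has total degree at most $k$, and $|Q|\le1$ on $[0,1]^W$.

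By Möbius inversion, the inner sum in $\Delta_z$ is the coefficient of the product of the indicators of $G(i,z_i,u_i)$, $i\in W$. Summing over $u$, the coefficient of $\prod_{i\in W}\rho_i$ in $Q$ is $n^d\Delta_z$.

Let $Q_d$ be the homogeneous part of $Q$ of degree $d$. The only monomial of degree $d$ that contains all $d$ variables is $\prod_i\rho_i$. Therefore
$$n^d\Delta_z=\sum_{V\subseteq W}(-1)^{d-|V|}Q_d(\mathbf 1_V).$$
Each $Q_d(\mathbf 1_V)$ is the coefficient of $t^d$ in $Q(t\mathbf 1_V)$. The Markov brothers' inequality bounds it by $(ek/d)^{2d}$. Using $d>b/4$, $n\ge N/(4bg)$ and $b\ge4000gk^2/N$, we get
$$|\Delta_z|\le\Big(\frac{2e^2k^2}{d^2n}\Big)^d\le\Big(\frac{128e^2gk^2}{bN}\Big)^d\le4^{-d}\le J^{-4}.$$

So (2) is at most $J^{-3}$ in absolute value. Lemma B.3 now gives panels $\mu_j^0=(1-\beta)\lambda_j+\beta\nu_j$, with $\beta\le J^{-2}$, that agree on $\mathcal P_k$.

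**Step 3: hiding the groups.** Put $\Lambda=(K^g/(2n))^b$. Since $2nb\le N\le K^g$, we have $\Lambda\ge1$. Two independent draws from $\bar\lambda$ choose the same group in each block with probability $1/(2n)$, so by (1),
$$\mathbb E_U(D^y_{\bar\lambda})^2=\Big(1+\frac{K^g-1}{2n}\Big)^b\le\Lambda\Big(1+\frac{2n}{K^g}\Big)^b\le e\Lambda.$$

Let $L=\lceil\sqrt J\Lambda\rceil\le2\sqrt J\Lambda$, and draw independent uniform permutations $\pi_1,\dots,\pi_L$ of the agents. For a panel $\lambda$, let $\Pi\lambda$ be the law of $\pi_l(I)$, where $l$ is uniform in $[L]$ and $I\sim\lambda$. Let $\omega$ be uniform on $s$-sets.

The density $D^y_{\Pi\bar\lambda}$ is an average of $L$ independent random densities. Each has mean $D_\omega^y$ and squared $L^2(U)$ norm at most $e\Lambda$. Hence some choice of the permutations satisfies
$$\mathbb E_U\big(D^y_{\Pi\bar\lambda}-D^y_\omega\big)^2\le e\Lambda/L\le eJ^{-1/2}.$$
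The left side is the same for every $y$. Fix this choice. By Cauchy–Schwarz, the laws of $(S^*,A)$ under $\Pi\bar\lambda$ and $\omega$ are within total variation distance $J^{-1/4}$.

Our panels are $\mu_j=\Pi\mu_j^0$. Permuting agents preserves $\mathcal P_k$, so they have identical labeled order-$k$ information. Since $s>1$, we also have $\ell(\mu_j)\le\beta\le2^{-b/4}$.

**Step 4: the mixture is hard.** The average of the $\Pi\lambda_j$ is $\Pi\bar\lambda$. By Lemma B.4, every rule $f$ satisfies
$$\frac1J\sum_j\mathrm{err}_{\mu_j}(f)\ge\mathrm{err}_\omega(f)-J^{-1/4}-\beta\ge\mathrm{mv}(s)-2J^{-1/4}.$$

**Step 5: each panel is easy.** The support of $\Pi\lambda_j$ has at most $L(2n)^b/J\le2K^s/\sqrt J$ sets. Consider the rule that outputs a label on which one of these sets is unanimous, and an arbitrary label if there is none.

Under $\Pi\lambda_j$, the true label always qualifies. A fixed set is unanimous on a fixed wrong label with probability at most $K^{-s}$. A union bound gives
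$$\mathrm{err}^*_{\mu_j}\le2(K-1)J^{-1/2}+\beta\le2KJ^{-1/2}.$$

An order-$k$ aggregator returns the same rule for all the $\mu_j$. Since $2+2K\le3K$, the bound on $R_k$ follows from Steps 4 and 5. ∎

### B.3 Proof of Theorem 3.3

(a) Note that $k_*^2=Ns_*$ and $N^{1/4}\sqrt{\ln2}\le s_*\le\sqrt N$. If $k\gg k_*$, then $m\gg s_*$ in Theorem 3.1. Both $Km^2/N$ and $m$ then grow faster than $\ln K$, so $\gamma\to0$.

If $k\ll k_*/\log_KN$, then $g^2k^2/N=o(s_*)$. Let $b$ be the least multiple of $8$ that is at least $\max\{4000gk^2/N,\,100\ln N\}$. Then $bg=o(s_*)$ and $K2^{-b/32}\to0$. Theorem 3.2 applies for large $N$, and with Lemma B.4 it gives $R_k\ge1-1/K-o(1)$.

(b) Here $m=\Theta(k^2/N)$, and $\gamma\le Ke^{-m^2/(10N)}$. Since $m^2/N\to\infty$, Theorem 3.1 gives the upper bound.

For the lower bound, take the least admissible $b$. Then $s=bg=\Theta(k^2\log^2N/N)$, so $\sqrt N\ll s=O(N/\log^2N)$. MV errs whenever $Z_y>s$ for a fixed wrong label $y$. Cramér's theorem therefore gives
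$$\mathrm{mv}(s)\ge\exp\big(-(1+o(1))Ks^2/(4N)\big).$$
Finally, $s^2/N=b\cdot gs/N=o(b)$. So the term $3K2^{-b/32}$ in Theorem 3.2 is $o(\mathrm{mv}(s))$. ∎

## C Omitted Details in Section 4

### C.1 Proof of Theorems 4.1(a) and 4.2(a)

**Lemma C.1.** *For fixed $K$ and $\varepsilon\in(0,1/4)$, every weighted vote has an $\varepsilon$-guard at order $O(N^{1/4})$, uniformly in the weights.*

*Proof.* Put $B=\sqrt{2/\varepsilon}$. We will choose a small $\eta\in(0,1)$ and then a large integer $h$, both depending only on $K$ and $\varepsilon$.

Sort the weights so that $w_1\ge w_2\ge\cdots$. If fewer than $h$ are positive, then $\mathrm{err}(f_w\mid\cdot)$ has degree less than $h$, and $f_w$ is its own guard. Otherwise put $v_i=\min\{w_i,w_h\}$, and scale $w$ so that $\sum_iv_i^2=1$. Then $v_i\le h^{-1/2}$ for all $i$, and $v_i=w_i$ for $i>h$.

Let $f'$ output a label that leads every other by more than $B$ in the $v$-weighted vote, if there is one. Otherwise let it follow $f_w$. Write
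$$F(I)=\mathrm{err}(f'\mid I),\qquad X(I)=\sum_{i\in I}v_i\in[0,\sqrt N].$$
The $v$-margin of $S^*$ over a wrong label has mean $X(I)$ and variance at most $2/K$. By Chebyshev's inequality, all these margins exceed $X(I)-B$ with probability at least $1-\varepsilon$. This proves property 1. It also shows that $F(I)\le\varepsilon$ when $X(I)\ge2B$.

*Claim.* If $I\cap[h]=I'\cap[h]$, $X(I),X(I')\le3B$ and $|X(I)-X(I')|\le\eta$, then $|F(I)-F(I')|\le\varepsilon$.

Fix $S^*$, and use the same guesses and tie-breaking randomness under $I$ and $I'$. The score of a label changes by the same amount in the $v$-vote and in the $w$-vote. This change has mean at most $\eta$ in absolute value, and variance at most $\sum_{i\in I\triangle I'}v_i^2\le6Bh^{-1/2}$. So all scores change by at most $2\eta$, except with probability $6KBh^{-1/2}/\eta^2$.

When this holds, the outputs agree unless, under $I$, some pair of labels has $w$-margin within $4\eta$ of zero or $v$-margin within $4\eta$ of $B$. There are at most $2K^2$ such margins. Each is a constant plus $\sum_{i\notin I}u_i\zeta_i$, where $u\in\{v,w\}$. The variables $\zeta_i\in\{0,\pm1\}$ are independent, and each nonzero value has probability $1/K$.

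For $v_i>0$ we have $\mathcal Q(u_i\zeta_i,v_i/2)\le1-1/K$, since $u_i\ge v_i$. For large $h$ we also have $v_i/2\le8\eta$ and $\sum_{i\notin I}v_i^2\ge1-3Bh^{-1/2}\ge1/2$. By the Kolmogorov–Rogozin inequality, each margin lies in its interval with probability at most $8C_0\eta\sqrt{8K}$.

Choose $\eta$ so that these probabilities sum to at most $\varepsilon/2$. Then choose $h$ large enough for the conditions above, and so that $6KBh^{-1/2}/\eta^2\le\varepsilon/2$. This proves the claim.

For $T\subseteq[h]$, let $\phi_T(x)$ be the maximum of zero and the numbers
$$F(I')-|x-X(I')|/\eta,\qquad I'\cap[h]=T,\quad X(I')\le2B.$$
This function is $(1/\eta)$-Lipschitz and vanishes for $x\ge3B$.

Let $T=I\cap[h]$. Only sets with $|X(I)-X(I')|<\eta$ contribute a positive number at $x=X(I)$, so the claim gives $\phi_T(X(I))\le F(I)+\varepsilon$. Conversely, $\phi_T(X(I))\ge F(I)$ if $X(I)\le2B$, and $F(I)\le\varepsilon$ otherwise. Hence $|F(I)-\phi_T(X(I))|\le\varepsilon$.

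The function $t\mapsto\phi_T(\sqrt Nt^2)$ on $[-1,1]$ is even and vanishes for $|t|\ge\sqrt{3B}N^{-1/4}$. Its Lipschitz constant is therefore at most $2\sqrt{3B}N^{1/4}/\eta$. By Jackson's theorem, it is within $\varepsilon$ of a polynomial of degree $O(N^{1/4})$, which we may take to be even. So $\phi_T$ is within $\varepsilon$ of a polynomial $P_T$ of degree $O(N^{1/4})$ on $[0,\sqrt N]$. The function
$$\sum_{T\subseteq[h]}\mathbf 1\{I\cap[h]=T\}\,P_T(X(I))$$
has degree $h+O(N^{1/4})$ and is within $2\varepsilon$ of $F$. ∎

Apply Lemma B.2, with $\varepsilon/18$ in place of $\varepsilon$, to the class consisting of the finitely many distinct weighted votes and one guard for each. Part (a) gives Theorem 4.1(a). Part (b), with $m=\lceil\log_2(18/\varepsilon)\rceil$, gives Theorem 4.2(a). ∎

### C.2 Proof of Theorem 4.1(b)

Choose $B$ with $K/B^2\le\varepsilon/2$, and then an integer $J$ with $e^{KB^2}/J\le\varepsilon^2/4$. Form $J$ disjoint teams of $n=\lfloor N/J\rfloor$ agents. Under $\lambda_j$, each member of team $j$ is informed independently with probability $\rho=B/\sqrt n$, and nobody else is informed. This panel is conditionally independent. Let $\bar\lambda$ be the point mass at $\emptyset$.

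For $p\in\mathcal P_k$, the expectation $\mathbb E_{\lambda_j}p$ is a polynomial in $\rho$ of degree at most $k$. It is bounded by $\|p\|_\infty$ on $[0,1]$ and equals $p(\emptyset)$ at zero. By the Markov brothers' inequality, Lemma B.3 applies with $\delta=2k^2\rho$. If $c$ is small and $k\le cN^{1/4}$, it gives panels $\mu_j=(1-\beta)\lambda_j+\beta\nu_j$ with identical labeled information and $\beta\le\varepsilon/2$.

Under $\lambda_j$, the margin of $S^*$ over a wrong label within team $j$ has mean $B\sqrt n$ and variance at most $n$. So the team's majority vote errs with probability at most $K/B^2$, and $\mathrm{err}^{\rm lin}_{\mu_j}\le\varepsilon$.

The uniform mixture of the $\lambda_j$ has
$$\chi=\frac{(1+(K-1)\rho^2)^n-1}J\le\frac{\varepsilon^2}4.$$
By Lemma B.4, every rule has average accuracy at most $1/K+\varepsilon/2+\beta$ over the panels $\mu_j$. ∎

### C.3 Proof of Theorem 4.2(b)

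Call agents $1,\dots,J$ candidates, and call the other $n=N-J$ agents the crowd. Under $\lambda_j$, the informed set is $\{j,u\}$ for a uniform crowd member $u$. Let $\bar\lambda$ be the point mass at $\emptyset$. The uniform mixture of the $\lambda_j$ has
$$\chi=\Big(1+\frac{K-1}J\Big)\Big(1+\frac{K-1}n\Big)-1.$$
Choose a constant $J$ such that $\chi\le\varepsilon^2/4$ for all large $N$.

Let $p=\sum_Tp_T\mathbf 1\{T\subseteq I\}$ belong to $\mathcal U_k$, with $\|p\|_\infty\le1$. Since $p$ has no linear terms,
$$\mathbb E_{\lambda_j}p-\mathbb E_{\bar\lambda}p=\frac1n\sum_up_{\{j,u\}}.$$
Let $I_\rho$ contain each crowd member independently with probability $\rho$, and put
$$Q(\rho)=\mathbb E\big[p(I_\rho\cup\{j\})-p(I_\rho)\big]=\sum_{T\subseteq\text{crowd}}p_{T\cup\{j\}}\,\rho^{|T|}.$$
Then $Q$ has degree at most $k$, satisfies $|Q|\le2$ on $[0,1]$, and has $Q'(0)=\sum_up_{\{j,u\}}$.

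The Markov brothers' inequality gives $|Q'(0)|\le4k^2$. If $K=2$, then $Q$ is odd, so $|Q|\le2$ on $[-1,1]$. Bernstein's derivative inequality then gives $|Q'(0)|\le2k$.

Apply Lemma B.3 with $\mathcal V=\mathcal U_k$, taking $\delta=4k^2/n$ for $K\ge3$ and $\delta=2k/n$ for $K=2$. For small $c$, we obtain panels $\mu_j$ with identical unlabeled information and $\beta\le\varepsilon/2$. In $\mu_j$, agent $j$ has accuracy at least $1-\beta$, and $\ell(\mu_j)\le\beta$. By Lemma B.4, every rule has average accuracy at most $1/K+\varepsilon/2+\beta$ over these panels. ∎
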